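# From Geometric to Distribution-Free: How Many Views Does Multi-view Subspace-Preserving Recovery Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view subspace classification and clustering rest on the expectation that views complement one another. Existing recovery conditions do not explain this: they become harder to satisfy as views are added, and they fail once a single view confuses two classes. We determine what additional views provide for $K$ classes observed in $V$ views of dimension $m$. *First*, we give individual and universal recovery guarantees for arbitrary distributions near the subspaces. Classes need to be separated only on average over the views. Noise and unknown local dependence between views are allowed, and the sample size does not depend on the angles between subspaces. *Second*, for independent views and constant average separation, we show that order $\log K$ views are necessary and sufficient to classify with small error. Beyond that point, in high dimension, the cost is $m^{O(1+t_*)}$ with $t_*=\log K/\log(V/\log K)$, which is polynomial once $V\ge K^{\Omega(1)}$. *Third*, we prove a statistical query lower bound with exponent $\Omega(t_*)$.

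## 1 Introduction

A union of subspaces is a standard model for data with several classes [Elhamifar and Vidal, 2013]. When each object is recorded by several sensors or feature maps, each class has one subspace per view. Multi-view Subspace Classification (MSCla) and Multi-view Subspace Clustering (MSClu) combine the views so that classes confused in one view can be told apart in another. Their theory centers on *subspace-preserving recovery*: representing a sample using only samples of its own class.

### 1.1 Single-view Subspace-Preserving Recovery

Sparse representations are subspace-preserving when classes are incoherent and each class is well spread in its subspace [Soltanolkotabi and Candès, 2012; You and Vidal, 2015]. Much less is possible without such geometry. [Hardt and Moitra, 2013] recovers a $d$-dimensional subspace of $\mathbb R^m$ that holds more than a $d/m$ fraction of points in general position, and gives evidence of hardness below that fraction. Later works reach smaller fractions by assuming randomly perturbed points [Bhaskara *et al.*, 2019] or isotropic, certifiably hypercontractive classes [Bakshi and Kothari, 2021].

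### 1.2 Multi-view Subspace-Preserving Recovery

[Wang, 2024] extends the geometric theory to multi-view joint sparse representation. [Wang *et al.*, 2025], our starting point, treats the regularized model. It distinguishes an Individual Theoretical Guarantee (ITG), for one test sample, from a Universal Theoretical Guarantee (UTG), for all test samples.

Its universal condition is $\mu_MR_M<1$. Here $\mu_M$ is an $\ell_2$ norm of coherences across views, and $R_M$ equals the largest single-view circumradius. Neither factor decreases when a view is added. For unit-norm samples, both are at least one if two classes share a subspace in even one view. Thus the condition certifies several views only when each would suffice alone. It leaves open when combining views makes recovery possible, and at what cost.

### 1.3 Paper Contributions

1. *Recovery from complementary views.* We establish an ITG and a UTG under an average separation condition. There is no incoherence, circumradius, isotropy or rank assumption. The scale $\lambda$ at which classes differ does not affect the sample size, and enters the running time only through $\log(2/\lambda)$.
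2. *The tradeoff between views and computation.* Take equally likely classes, independent views, constant separation and $m\ge\max\{K,V\}$. With $V\le\log_2K-1$ views, the Bayes error can be at least $1/2$. With $V\ge C\log K$ views, $m^{O(1+t_*)}$ samples and operations suffice, where
$$t_*=t_*(K,V):=\frac{\log K}{\log(V/\log K)}.$$
Statistical query algorithms need exponent $\Omega(t_*)$, which is unbounded when $V=K^{o(1)}$.
3. *Applications to MSCla and MSClu.* We obtain classification from one labeled sample per class, and a similarity matrix with neither false nor missing connections.

## 2 Preliminaries

### 2.1 Notations

A dot marks a multi-view object, as in $\dot x=\{x^v\}_{v=1}^V$. Each $x^v$ lies in the unit ball of $\mathbb R^m$, with shorter views padded by zeros. Logarithms are natural unless indicated. Tab. 1 lists the other notations.

| Notation | Description |
|---|---|
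| $\mathcal S_k^v$, $\dot{\mathcal S}_k$ | subspace of class $k$ in view $v$; the product over views |
| $d_v\in[m]$ | known upper bound on $\dim\mathcal S_k^v$ for all $k$ |
| $\mathbb P_k$, $\mathbb E_k$ | probability and expectation for a sample of class $k$ |
| $\kappa\ge2$ | known integer such that every class has probability at least $1/\kappa$ (so $K\le\kappa$) |
| $\dot x_1,\dots,\dot x_N$ | unlabeled i.i.d. samples from the mixture of the classes |
| $\mathcal I_k$, $\mathbf 1_{\mathcal I_k}$ | indices of the samples of class $k$; their indicator vector |
| $D^v$, $D_k^v$ | the dictionary $[x_1^v,\dots,x_N^v]$; its columns in $\mathcal I_k$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$, $\otimes$ | Euclidean or operator norm; nuclear norm; Kronecker product |

Table 1: Key notations.

### 2.2 Multi-view Subspace-Preserving Recovery

**Definition 1 (Multi-view Subspace-Preserving Representation, MSPR [Wang, 2024]).** A matrix $C\in\mathbb R^{N\times V}$ is an MSPR of $\dot y\in\dot{\mathcal S}_k$ if $y^v=D^vC(:,v)$ for every $v$ and all rows of $C$ outside $\mathcal I_k$ vanish.

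Once $\mathcal I_k$ is known, finding an MSPR is linear algebra. We therefore ask:

**Q1.** With arbitrary class distributions, can we locate $\mathcal I_k$ from an *individual* test sample of class $k$?

**Q2.** Can we compute an MSPR for *all* samples in the subspaces?

**Q3.** How many views are needed, statistically and computationally?

## 3 Main Results

We first introduce the separation condition and the algorithm, and then answer the three questions in order.

### 3.1 Necessary Concepts

Fix a resolution $\lambda\in(0,1]$.

**Definition 2 (Absorption Cost).** The cost of absorbing class $l$ into class $k$ in view $v$ is
$$\delta^v(k,l)=\inf_{\mathcal W\supseteq\mathcal S_k^v}\left\{\frac{\dim\mathcal W-\dim\mathcal S_k^v}{d_v}+\mathbb P_l\big(\operatorname{dist}(x^v,\mathcal W)>\lambda\big)\right\},$$
where $\mathcal W$ ranges over linear subspaces.

One pays for each dimension added to $\mathcal S_k^v$ and for the mass of class $l$ that remains uncovered. For noiseless data in general position, this reduces to counting dimensions.

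**Proposition 1.** *Suppose that, under $\mathbb P_l$, $x^v$ lies in $\mathcal S_l^v$ almost surely and in each proper subspace of $\mathcal S_l^v$ with probability zero. Then*
$$\lim_{\lambda\downarrow0}\delta^v(k,l)=\frac{\dim(\mathcal S_k^v+\mathcal S_l^v)-\dim\mathcal S_k^v}{d_v}.$$

*Proof.* See Appendix A. □

**Definition 3 (Average Separation Condition, ASC).** The model satisfies the ASC with parameters $\delta\in(0,1]$, $\lambda$ and $b\in[V]$ if:

* **(A1) Separation.** For all $k\ne l$, $\ \frac1V\sum_v\delta^v(k,l)\ge\delta$.
* **(A2) Noise.** For all $k$, $\ \frac1V\sum_v\mathbb E_k\min\{1,\operatorname{dist}(x^v,\mathcal S_k^v)^2/\lambda^2\}\le(\delta/40)^2$.
* **(A3) Local dependence.** For each $k$ there is a graph on $[V]$, with degrees less than $b$, such that under $\mathbb P_k$ each $x^v$ is independent of the joint collection of views neither equal nor adjacent to $v$.

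**Remark 1.** (A1) allows every view to give many classes the same subspace. (A2) covers additive noise proportional to $\lambda$, as well as gross corruption of a small fraction of the views. In (A3), $b=1$ means independence given the class, and the graphs need not be known. Some limit on dependence is necessary, since copying a view adds no information.

Differences between classes may be tiny in the original coordinates, so the algorithm learns to rescale them.

**Definition 4 (Multi-view Rescaling).** For an $m\times m$ matrix $A$, let $\phi_A(x)=Ax/\sqrt{1+\|Ax\|^2}$. A rescaling is a tuple $\dot A=\{A^v\}_{v=1}^V$. It embeds a sample as the block diagonal matrix
$$\Phi_{\dot A}(\dot x)=\frac1V\bigoplus_{v=1}^V\phi_{A^v}(x^v)\phi_{A^v}(x^v)^T.$$

**Lemma 1.** *Let $\nu$ be a finitely supported distribution on the unit ball, and let $\tau>0$. In at most $1+m\log_2(1+1/(\tau\lambda^2))$ steps of a fixed-point iteration, one can compute an invertible matrix $A$ with the following property. For any subspace $\mathcal S$, let $Q$ be the orthogonal projector onto $(A\mathcal S)^\perp$, and put*
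$$g(x)=\|Q\phi_A(x)\|^2,\qquad u(x)=\|\phi_A(x)\|^2,\qquad \rho=\mathbb E_\nu g.$$
*Then:*

1. *$g(x)\le\min\{1,\operatorname{dist}(x,\mathcal S)^2/\lambda^2\}$ for all $x$.*
2. *$\mathbb E_\nu u\le\rho+2\tau\dim\mathcal S$.*
3. *There is a subspace $\mathcal W\supseteq\mathcal S$ with $\dim\mathcal W-\dim\mathcal S\le2\rho/\tau$ such that $\operatorname{dist}(x,\mathcal W)>\lambda$ implies $u(x)>1/3$.*

*Proof.* See Appendix A. □

**Definition 5 (Pair Moment).** Let $\mathcal Z$ be the set of symmetric $N\times N$ matrices with row sums one and entries in $[0,2\kappa/N]$. For an integer $t\ge1$, the pair moment of $Z\in\mathcal Z$ is the convex function
$$\Psi_{\dot A}(Z)=\Big\|\frac1N\sum_{i,j}Z_{ij}\big(\Phi_{\dot A}(\dot x_i)-\Phi_{\dot A}(\dot x_j)\big)^{\otimes2t}\Big\|_*.$$

**Algorithm 1.** The input is the dictionary and $\kappa,\delta,\lambda,\{d_v\},t$. Set $\theta=\delta/20$ and $R=32\kappa^3$, and start with an empty list $\mathcal L$. For $r=1,\dots,R$:

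1. Find $Z\in\mathcal Z$ that minimizes $\max_{\dot A\in\mathcal L}\Psi_{\dot A}(Z)$ up to additive error $V^{-t}$. In the first round take $Z_{ij}=1/N$.
2. For each $i$ and $v$, apply Lemma 1 with $\tau=\theta/d_v$ to the distribution that puts weight $Z_{ij}$ on $x_j^v$. Call the result $A_{r,i}^v$. Add $\dot A_{r,1},\dots,\dot A_{r,N}$ to $\mathcal L$.

Row $(r,i)$ *accepts* $\dot y$ if $\operatorname{tr}\Phi_{\dot A_{r,i}}(\dot y)\le4\theta$. The output is the score map $s$, where $s_i(\dot y)$ is the fraction of rounds $r$ for which row $(r,i)$ accepts $\dot y$.

### 3.2 Individual Theoretical Guarantee

Our main theorem answers Q1. Running time is counted in real arithmetic operations, including square roots.

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following holds. Suppose that the ASC holds, $\beta\in(0,1)$, and*
$$\frac Vb\ge C_0\,\delta^{-4}\,t\left(\frac\kappa\delta\right)^{3/t},\qquad N\ge\kappa\,(mV)^{C_1t}\log\frac{2\kappa}\beta.\tag{1}$$
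*Algorithm 1 takes $N^{O(1)}\log(2/\lambda)$ operations. With probability at least $1-\beta$ over the dictionary, for every $k$ a fresh sample $\dot y$ of class $k$ satisfies*
$$\|s(\dot y)-\mathbf 1_{\mathcal I_k}\|_1\le\frac N{8\kappa}\le\frac{|\mathcal I_k|}4,\tag{2}$$
*except with probability at most*
$$p:=16\kappa\exp\left(-\frac{\delta V}{140\,b}\right).$$

*Proof.* See Appendices B and C. □

**Remark 2 (Pair Test).** Suppose that $\dot y$ and $\dot y'$ satisfy (2). Their scores are at $\ell_1$ distance at most $N/(4\kappa)$ if their classes agree, and at least $3N/(4\kappa)$ otherwise. Hence they belong to the same class exactly when
$$\|s(\dot y)-s(\dot y')\|_1\le N/(2\kappa).\tag{3}$$

**Corollary 1.** *For each $\delta$ there is a constant $C_\delta$ such that, whenever $V/b\ge C_\delta\log\kappa$, the first condition in (1) holds with $t=\lceil6\,t_*(\kappa,V/b)\rceil$. If also $V/b\ge\kappa^a$ for a fixed $a>0$, the required sample size and running time are polynomial.*

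*Proof.* Put $L=\log\kappa$ and $w=V/(bL)$. If $w\ge e^6$, then $t\le3L$ and $\kappa^{3/t}\le\sqrt w$. The right side of the first condition is then at most $3C_0\delta^{-7}L\sqrt w$. This is at most $Lw=V/b$ once $w\ge9C_0^2\delta^{-14}$. If $V/b\ge\kappa^a$, then $t$ is bounded in terms of $a$. □

**Remark 3.** The separation need not be constant. For example, take noiseless data in general position on hyperplanes that are distinct in each view. Proposition 1 gives $\delta=1/(2m)$ for all small $\lambda$. Polynomially many views then allow $t=1$, however small the angles are.

**Geometric Interpretation of ITG.** Each row of $Z$ proposes a group of samples, and Lemma 1 fits an ellipsoid to that group in each view. Either these ellipsoids isolate the row's own class, or their coordinates expose a difference between that class and another class in the group. Within a class, differences of embeddings are centered and nearly independent across views, so their tensor powers mostly cancel. An exposed difference between two classes cannot cancel. Every later $Z$ must therefore put little weight between those two classes, and there are at most $K^2$ pairs to expose.

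### 3.3 Universal Theoretical Guarantee

To answer Q2, take a dictionary of $3N$ samples and split it into three equal parts. Run Algorithm 1 on each part. Compare any two samples by (3), using a part that contains neither.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that*
$$V/b\ge140\,\delta^{-1}\log(96\kappa N/\beta).\tag{4}$$
*With probability at least $1-4\beta$, the comparisons recover the partition of the dictionary into classes exactly. On this event, if $\operatorname{span}(D_k^v)=\mathcal S_k^v$ for all $k,v$, an MSPR of every $\dot y\in\dot{\mathcal S}_k$, for every $k$, can be computed in polynomial time.*

*Proof.* The three runs succeed with probability at least $1-3\beta$. Each is evaluated on $2N$ samples independent of it. All these evaluations satisfy (2), except with probability at most $6Np\le\beta$. Remark 2 then gives the partition.

Given $\dot y$, solve the systems $y^v=D_k^vc^v$, $v\in[V]$, for each recovered class. They are solvable exactly when $\dot y\in\dot{\mathcal S}_k$. Padding a solution with zeros gives an MSPR for that class. □

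**Remark 4.** For noiseless data, the span assumption is necessary for all these MSPRs to exist. For $b=1$, fixed $\delta$, $t$ as in Corollary 1 and the smallest admissible $N$, both conditions on $V$ hold once $V\ge C_\delta'\log^2(\kappa m/\beta)$.

### 3.4 Lower Bounds on the Number of Views

We turn to Q3. All models in this subsection satisfy the ASC with $\delta=1/16$, $\lambda=1/2$, $b=1$, $d_v=m$ and $\kappa=K$.

**Theorem 3.** *Let $m\ge K\ge2$, with $m$ a power of two. For every $V$ there is a noiseless model on which every classifier, even one that knows the model, errs with probability at least $1-2^V/K$.*

*Proof.* See Appendix D. □

Thus the order $\log\kappa$ in Corollary 1 is optimal. For the exponent we use the statistical query (SQ) model [Kearns, 1998]. An SQ algorithm adaptively submits functions of one sample with values in $[-1,1]$. It receives their expectations up to an adversarial error, called the tolerance. Tolerance $\xi$ is the accuracy provided by about $\xi^{-2}$ samples.

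**Theorem 4.** *Let $K\ge2$ be a power of two, let $V\ge20\log K$, and let $m\ge8$ be even. There are a one-class model and a family of $K$-class models with the following property. Any SQ algorithm that distinguishes the former from every member of the family, with success probability $2/3$ and tolerance*
$$2\,(m/2)^{-t_*(K,V)/32},$$
*makes at least $2^{\sqrt{m/2}}/3$ queries. The left side of (A2) for the family can be any prescribed $\varepsilon\in[0,(\delta/40)^2]$.*

*Proof.* See Appendix D. □

**Remark 5.** For $V\ge C\log K$, Algorithm 1 solves this decision problem by applying (3) to a constant number of fresh samples. For $m\ge\max\{K,V\}$ its cost is $m^{O(1+t_*)}$, against an SQ barrier of $m^{\Omega(t_*)}$.

Theorem 4 concerns a restricted model of computation, whereas Algorithm 1 reads individual samples. Such bounds are evidence of hardness and can miss some algorithms; see [Jia and Vijayaraghavan, 2026] for the related low-degree method. Our family consists of planted constraint satisfaction problems, and allowing $\varepsilon>0$ removes the direct attack by Gaussian elimination.

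### 3.5 Discussion and Comparison with Other Works

To our knowledge, Theorem 1 is the first polynomial-time guarantee for a growing number of multi-view subspaces that allows arbitrary class distributions and arbitrarily small angles, with no view separating all classes. Tab. 2 compares the closest results.

| References | Main requirement | Cost |
|---|---|---|
| [Wang, 2024; Wang *et al.*, 2025], UTG | incoherence and spread in every view | polynomial |
| [Hardt and Moitra, 2013] | class fraction above $d/m$ | polynomial |
| [Bhaskara *et al.*, 2019] | randomly perturbed points | $m^{O(\log K)}$ for $d=m/2$ |
| [Bakshi and Kothari, 2021] | isotropic, certifiably hypercontractive classes | polynomial |
| [Anandkumar *et al.*, 2012] | three independent views with class means of rank $K$ | polynomial in inverse singular values |
| This paper | ASC | $(\kappa(mV)^t)^{O(1)}\log(2/\lambda)$ |

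Table 2: Comparison of recovery guarantees.

**Comparison to [Wang *et al.*, 2025].** That work analyzes a practical program for a fixed dictionary and any number of views. We require random samples and sufficiently many views. In return, we cover complementary views, which its universal condition excludes, and we recover the entire partition.

**Comparison to multi-view mixture learning.** Spectral methods need only three views, but rely on well-conditioned class means or kernel embeddings [Anandkumar *et al.*, 2012; Song *et al.*, 2014]. The ASC implies no such bound. For binary observables, [Gordon *et al.*, 2023] replaces rank by separation, using $2K-1$ observables at a cost exponential in $K$. [Balcan and Blum, 2010] is an earlier distribution-free use of independent views, for two linearly separable classes.

**Comparison to moment methods.** A tradeoff between separation $K^{O(1/t)}$ and moments of order $t$ appears in the sum-of-squares clustering algorithms of [Hopkins and Li, 2018; Kothari *et al.*, 2018], which suggested the form of (1). They require separated means and certifiably bounded moments in a given metric. Here no such metric is given, and different pairs of classes may need different rescalings.

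**Sources of the techniques.** Differences of pairs are used to remove unknown means in [Diakonikolas *et al.*, 2022]. The iteration in Lemma 1 is a regularized scatter iteration of the kind studied in [Kent and Tyler, 1991; Sun *et al.*, 2014]. It plays the role that radial isotropy [Forster, 2002] plays in [Hardt and Moitra, 2013]. Theorem 4 adapts the argument of [Feldman *et al.*, 2018]. The new ingredients are the nuclear-norm program, the link between rescaling and absorption cost, and the proof that alternating the two steps succeeds.

## 4 Application to Multi-view Subspace Classification and Clustering

Fix a dictionary for which the conclusion of Theorem 1 holds. For MSCla, take one fresh labeled sample $\dot y_k$ from each class. Assign a test sample $\dot y$ to the class minimizing $\|s(\dot y)-s(\dot y_k)\|_1$.

**Theorem 5.** *This rule errs with probability at most $(K+1)p$.*

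*Proof.* Except with this probability, all $K+1$ samples satisfy (2), and Remark 2 applies. □

For MSClu, take $M$ fresh samples. Give two samples similarity one if (3) holds, and zero otherwise.

**Theorem 6.** *Outside a set of samples of expected size at most $pM$, two samples have similarity one if and only if they share a class. In particular, the clustering is exact with probability at least $1-pM$.*

*Proof.* Remove the samples violating (2) and apply Remark 2. □

## 5 Conclusions

Sufficiently many weakly dependent views can replace the geometric assumptions of subspace-preserving recovery. At constant separation, order $\log K$ views make the classes learnable. Further views lower the computational exponent to $O(1+t_*)$, matching the SQ barrier in order. Our constants are very large, so Algorithm 1 establishes a complexity bound and is not a practical method. The optimal dependence on $\delta$ remains open.

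## Supplementary Material

### A Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** Let $c\le1$ be the claimed limit. The choice $\mathcal W=\mathcal S_k^v+\mathcal S_l^v$ has cost $c$ for every $\lambda$.

Suppose there were $\lambda_n\to0$ and subspaces $\mathcal W_n$ of cost at most $c'<c$. By compactness, a subsequence has constant dimension and converges to some $\mathcal W\supseteq\mathcal S_k^v$. Its dimension is less than $\dim(\mathcal S_k^v+\mathcal S_l^v)$, so it does not contain $\mathcal S_l^v$. Hence $\operatorname{dist}(x^v,\mathcal W)>0$ almost surely. Along the subsequence, $\mathbb P_l(\operatorname{dist}(x^v,\mathcal W_n)>\lambda_n)\to1$, contradicting $c'<1$. □

**Proof of Lemma 1.** For $B\succ0$, define
$$\Gamma(B)=\lambda^2I+\frac1\tau\,\mathbb E_\nu\frac{xx^T}{1+x^TB^{-1}x}.$$
This map is monotone in the semidefinite order. Its iterates from $\lambda^2I$ therefore increase, and they are bounded by $(\lambda^2+1/\tau)I$. Stop at the first iterate $B$ with $\det\Gamma(B)\le2\det B$. Every earlier step more than doubles the determinant, which gives the stated number of steps.

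Choose $A$ with $A^TA=B^{-1}$. Then $\|A\|\le1/\lambda$ and $ABA^T=I$. The eigenvalues of $A\Gamma(B)A^T$ are at least one and have product at most two. With $\Sigma=\mathbb E_\nu\phi_A\phi_A^T$, this gives
$$I\preceq\lambda^2AA^T+\Sigma/\tau\preceq2I.\tag{5}$$

*Part 1.* Clearly $g\le1$. For any $y\in\mathcal S$, we have $\|QAx\|=\|QA(x-y)\|\le\|x-y\|/\lambda$.

*Part 2.* By (5), $\Sigma\preceq2\tau I$. Therefore
$$\mathbb E_\nu u=\operatorname{tr}(Q\Sigma)+\operatorname{tr}((I-Q)\Sigma)\le\rho+2\tau\dim\mathcal S.$$

*Part 3.* Let $H=I-\lambda^2AA^T\succeq0$. By (5), $\operatorname{tr}(QHQ)\le\rho/\tau$. So at most $2\rho/\tau$ eigenvalues of $QHQ$ exceed $1/2$. Let $\mathcal Y\subseteq\operatorname{range}(Q)$ be spanned by the remaining eigenvectors in that range, and put $\mathcal W=(A^T\mathcal Y)^\perp$.

Since $\mathcal Y\perp A\mathcal S$, we have $\mathcal W\supseteq\mathcal S$. Also $\dim\mathcal W=m-\dim\mathcal Y\le\dim\mathcal S+2\rho/\tau$. For $z\in\mathcal Y$, the inequality $z^THz\le\|z\|^2/2$ gives $\|z\|\le\sqrt2\lambda\|A^Tz\|$. Hence
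$$\operatorname{dist}(x,\mathcal W)=\sup_{z\in\mathcal Y,\ \|A^Tz\|\le1}\langle z,Ax\rangle\le\sqrt2\,\lambda\|Ax\|.$$
If the left side exceeds $\lambda$, then $\|Ax\|^2>1/2$, and so $u(x)>1/3$. □

### B The True Partition Has a Small Pair Moment

**Lemma 2.** *Let $\dot x,\dot y$ be independent samples of one class. For every rescaling $\dot A$,*
$$\big\|\mathbb E\big(\Phi_{\dot A}(\dot x)-\Phi_{\dot A}(\dot y)\big)^{\otimes2t}\big\|_*\le(24tb/V)^t.$$

*Proof.* Put $\Delta^v=\phi_{A^v}(x^v)\phi_{A^v}(x^v)^T-\phi_{A^v}(y^v)\phi_{A^v}(y^v)^T$. Then $\mathbb E\Delta^v=0$ and $\|\Delta^v\|_*\le2$. Up to a permutation of coordinates, the matrix in the lemma is block diagonal, with blocks
$$V^{-2t}\,\mathbb E[\Delta^{v_1}\otimes\dots\otimes\Delta^{v_{2t}}],\qquad(v_1,\dots,v_{2t})\in[V]^{2t}.$$
Each block has nuclear norm at most $4^tV^{-2t}$.

Join two positions in $[2t]$ if their views are equal or adjacent in the graph of (A3). If a position is isolated, its factor is centered and independent of the others, so the block vanishes. Otherwise the graph on positions has at most $t$ components, and so contains a forest with $t$ edges.

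Choose the views uniformly and independently. A fixed forest with $t$ edges is present with probability at most $(b/V)^t$, as one sees by revealing each tree from its root. There are at most $\binom{t(2t-1)}t\le(6t)^t$ such forests. Thus at most a $(6tb/V)^t$ fraction of the blocks are nonzero. Summing their norms proves the lemma. □

Define $Z^\star_{ij}=1/|\mathcal I_k|$ if $i,j\in\mathcal I_k$ for some $k$, and $Z^\star_{ij}=0$ otherwise.

**Lemma 3.** *Under (1), with probability at least $1-\beta$, the following hold simultaneously for all $k$ and all rescalings $\dot A$:*

1. *$|\mathcal I_k|\ge N/(2\kappa)$, and hence $Z^\star\in\mathcal Z$.*
2. *$\Psi_{\dot A}(Z^\star)\le(24tb/V)^t+V^{-t}$.*
3. *$\big\||\mathcal I_k|^{-1}\sum_{i\in\mathcal I_k}\Phi_{\dot A}(\dot x_i)-\mathbb E_k\Phi_{\dot A}\big\|_*\le V^{-t}$.*

*Proof.* By the Chernoff bound, part 1 fails with probability at most $\kappa e^{-N/(8\kappa)}\le\beta/2$. Condition on labels for which it holds.

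We use the following uniform convergence theorem [Haussler, 1992]. For a class of $[-1,1]$-valued functions of pseudo-dimension at most $P$, a sample of size at least $C\xi^{-2}(P\log(2/\xi)+\log(2/\beta'))$ estimates all expectations within $\xi$, with probability at least $1-\beta'$.

Let $\mathcal F$ consist of all products of at most $2t$ entries of $V\Phi_{\dot A}(\dot x)$, as $\dot A$ varies, including the empty product. Each takes values in $[-1,1]$. Each is a ratio $q_1/q_2$ of polynomials of degree at most $4t$ in $mV$ variables, with $q_2>0$. Its subgraph is the positivity set of $(\dot x,z)\mapsto q_1(\dot x)-zq_2(\dot x)$. These functions lie in a vector space of dimension at most $P=2(mV+1)^{4t}$, so $P$ bounds the pseudo-dimension.

Apply the theorem in each class with $\xi=\frac12(4m^4V)^{-t}$ and $\beta'=\beta/(2\kappa)$. By (1), each class has enough samples if $C_1$ is large enough.

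The matrix $(\Phi_{\dot A}(\dot x)-\Phi_{\dot A}(\dot y))^{\otimes2t}$ has at most $(Vm^2)^{2t}$ entries that are not identically zero. Each is $V^{-2t}$ times a signed sum of $4^t$ terms $f(\dot x)f'(\dot y)$ with $f,f'\in\mathcal F$. The average of one such term over $\mathcal I_k\times\mathcal I_k$ is within $2\xi$ of $\mathbb E_kf\,\mathbb E_kf'$. The nuclear norm is at most the sum of the absolute entries, so the total error for the class is at most $2\xi4^tm^{4t}=V^{-t}$.

Part 2 follows from Lemma 2 by averaging over classes with weights $|\mathcal I_k|/N$. Likewise, the error in part 3 is at most $m^2\xi\le V^{-t}$. □

### C Proof of Theorem 1

Fix a dictionary satisfying Lemma 3. That lemma holds for all rescalings, so it covers those computed from the data. Put
$$\sigma=\sqrt{26tb/V},\qquad\eta=(20\sigma/\theta^2)^{2t}.$$
By (1), $\eta\le(26\cdot20^6/C_0)^t(\delta/\kappa)^3$. For large enough $C_0$, therefore,
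$$\eta\le\theta^2/(128\kappa^3).\tag{6}$$
Since $Z^\star$ is feasible, the matrix $Z$ of any round satisfies
$$\Psi_{\dot A}(Z)\le(24tb/V)^t+2V^{-t}\le\sigma^{2t}\tag{7}$$
for every $\dot A$ added in an earlier round.

**Step 1: tests concentrate within classes.** A *test* for $\dot A$ is a function $F(\dot x)=\operatorname{tr}(Q\Phi_{\dot A}(\dot x))$, where $Q$ is an orthogonal projector. It takes values in $[0,1]$. Write $F_i=F(\dot x_i)$, and $\bar F_i=\mathbb E_kF$ for $i\in\mathcal I_k$. Pairing the matrix in Definition 5 with $Q^{\otimes2t}$, whose operator norm is at most one, gives
$$\frac1N\sum_{i,j}Z_{ij}(F_i-F_j)^{2t}\le\Psi_{\dot A}(Z)\qquad\text{for all }Z\in\mathcal Z.\tag{8}$$

Let $\hat F_i=\sum_jZ^\star_{ij}F_j$ be the empirical class mean. Jensen's inequality and (8) for $Z^\star$ give $\frac1N\sum_i(F_i-\hat F_i)^{2t}\le\sigma^{2t}$. Part 3 of Lemma 3 gives $|\hat F_i-\bar F_i|\le V^{-t}\le\sigma$. Hence, for every test of every rescaling,
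$$\Big(\frac1N\sum_i(F_i-\bar F_i)^{2t}\Big)^{1/(2t)}\le2\sigma.\tag{9}$$
Since $Z_{ij}\le2\kappa/N$, every row of every $Z\in\mathcal Z$ satisfies
$$\sum_jZ_{ij}|F_j-\bar F_j|\le(2\kappa)^{1/(2t)}\,2\sigma=(2\kappa\eta)^{1/(2t)}\frac{\theta^2}{10}\le\frac{\theta^2}4.\tag{10}$$

**Step 2: exposed pairs receive little weight.** Let $G_{\dot A,k}$ be the test whose projector is block diagonal, with $v$-th block projecting onto $(A^v\mathcal S_k^v)^\perp$. For every rescaling produced by the algorithm, part 1 of Lemma 1 and (A2) give
$$\mathbb E_kG_{\dot A,k}\le\theta^2/4.$$
Say that $\dot A$ *exposes* the ordered pair $(k,l)$ if $\mathbb E_lG_{\dot A,k}\ge\theta^2/2$.

Suppose that $\dot A$ exposes $(k,l)$, and let $Z$ come from a round after $\dot A$ was added. Put $F=G_{\dot A,k}$. The weights $Z_{ij}/N$ form a probability distribution with uniform marginals. By (7), (8), (9) and Minkowski's inequality,
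$$\Big(\frac1N\sum_{i,j}Z_{ij}(\bar F_i-\bar F_j)^{2t}\Big)^{1/(2t)}\le5\sigma.$$
On $\mathcal I_k\times\mathcal I_l$ we have $|\bar F_i-\bar F_j|\ge\theta^2/4$. Thus
$$\frac1N\sum_{i\in\mathcal I_k,\ j\in\mathcal I_l}Z_{ij}\le\eta.\tag{11}$$

**Step 3: almost all rows are good.** Let $Z$ be the matrix of round $r$, let $i\in\mathcal I_k$, and put $G=G_{\dot A_{r,i},k}$. Call row $(r,i)$ *good* if $\sum_jZ_{ij}G_j\le\theta^2$, and *bad* otherwise.

For a bad row, (10) gives $\sum_jZ_{ij}\bar G_j\ge3\theta^2/4$. Indices with $\bar G_j<\theta^2/2$ contribute at most $\theta^2/2$ to this sum. Since $\bar G_j\le1$, the row puts weight at least $\theta^2/4$ on classes $l$ such that $\dot A_{r,i}$ exposes $(k,l)$.

At most $K^2\le\kappa^2$ rounds expose a pair for the first time. In any other round, (11) applies to every pair exposed in that round. Summing (11) over these pairs and using (6), the fraction of bad rows in such a round is at most
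$$4\kappa^2\eta/\theta^2\le1/(32\kappa).$$
Among all $RN$ rows, the bad fraction is therefore at most
$$\frac{\kappa^2}R+\frac1{32\kappa}=\frac1{16\kappa}.\tag{12}$$

**Step 4: a good row separates its own class from all others.** Let $(r,i)$ be good, with $i\in\mathcal I_k$. Let $u^v$ and $\rho_v$ be the quantities of Lemma 1 for $A_{r,i}^v$ and $\mathcal S=\mathcal S_k^v$. Goodness says that $\frac1V\sum_v\rho_v\le\theta^2$. The acceptance statistic
$$U(\dot x)=\operatorname{tr}\Phi_{\dot A_{r,i}}(\dot x)=\frac1V\sum_vu^v(x^v)$$
is itself a test.

For $l\ne k$, insert the subspace from part 3 of Lemma 1 into Definition 2. With $\tau=\theta/d_v$, Markov's inequality gives
$$\delta^v(k,l)\le2\rho_v/\theta+3\,\mathbb E_lu^v.$$
Averaging over views and using (A1) yields $20\theta\le2\theta+3\,\mathbb E_lU$. Thus $\mathbb E_lU\ge6\theta$ for every $l\ne k$.

On the other hand, part 2 of Lemma 1 and (10) give
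$$\sum_jZ_{ij}\bar U_j\le\theta^2+2\theta+\theta^2/4\le3\theta.$$
The left side is a convex combination of the class means of $U$. Some class mean is therefore at most $3\theta$, and it can only be that of class $k$. We conclude that
$$\mathbb E_kU\le3\theta,\qquad\mathbb E_lU\ge6\theta\quad(l\ne k).\tag{13}$$

**Step 5: voting.** We use the coloring argument of [Janson, 2004]. By (A3), for a sample of any class $l$ the views split into $b$ possibly empty sets $T_1,\dots,T_b$, each consisting of mutually independent views. Put $n=V/b$. For real $z$, Hölder's inequality and the bound $e^{zu}\le1+(e^z-1)u$ on $[0,1]$ give
$$\mathbb E_le^{znU}\le\prod_{c=1}^b\Big(\mathbb E_l\,e^{z\sum_{v\in T_c}u^v}\Big)^{1/b}\le\exp\big((e^z-1)\,n\,\mathbb E_lU\big).$$
Take $z=1/4$ for $l=k$ and $z=-1/4$ for $l\ne k$. By (13),
$$\mathbb P_k(U>4\theta)\le e^{-\theta n/7},\qquad\mathbb P_l(U\le4\theta)\le e^{-\theta n/7}\quad(l\ne k).$$

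Now let $\dot y$ be a fresh sample of any class $k$. Call row $(r,i)$ *wrong* if it accepts $\dot y$ while $i\notin\mathcal I_k$, or rejects $\dot y$ while $i\in\mathcal I_k$. Each good row is wrong with probability at most $e^{-\theta n/7}$. By Markov's inequality, at most $RN/(16\kappa)$ good rows are wrong, except with probability at most $16\kappa e^{-\theta n/7}=p$.

Together with (12), at most $RN/(8\kappa)$ rows are then wrong. The number of wrong rows equals $R\|s(\dot y)-\mathbf 1_{\mathcal I_k}\|_1$. With part 1 of Lemma 3, this proves (2).

**Running time.** The first step of each round minimizes a maximum of at most $RN$ nuclear norms over an explicit polytope. The matrices have order $(mV)^{2t}\le N$, and they depend linearly on $Z$ with coefficients bounded by $4^t$. The required accuracy is $V^{-t}\ge1/N$. The ellipsoid method does this in $N^{O(1)}$ operations [Grötschel *et al.*, 1988]. Lemma 1 is called $RNV$ times, each time with $1/\tau\le20mV$. Since $R\le32N^3$, the total is $N^{O(1)}\log(2/\lambda)$. □

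### D Proofs of Theorems 3 and 4

**Lemma 4.** *Let $\lambda=1/2$ and $d_v=m$. Suppose that $j$ standard basis vectors are orthogonal to $\mathcal S_k^v$, and that $x^v$ equals each of them with $\mathbb P_l$-probability at least $1/m$. Then $\delta^v(k,l)\ge j/(2m)$.*

*Proof.* Write $\mathcal W=\mathcal S_k^v\oplus\mathcal W'$ orthogonally, with $\dim\mathcal W'=q$. If one of the $j$ vectors is within $1/2$ of $\mathcal W$, its projection onto $\mathcal W'$ has squared norm at least $3/4$. These squared norms sum to at most $q$, so at most $2q$ vectors qualify. The cost of $\mathcal W$ is thus at least $(q+\max\{0,j-2q\})/m\ge j/(2m)$. □

**Proof of Theorem 3.** Index the coordinates by $\mathbb F_2^{\log_2m}$. Choose distinct affine hyperplanes $H_1,\dots,H_K$ of this space, which has $2(m-1)\ge K$ of them. In class $k$, draw each view independently and uniformly from $\{e_a:a\in H_k\}$, and let $\mathcal S_k^v$ be the span of these vectors. Since $|H_l\setminus H_k|\ge m/4$ for $k\ne l$, Lemma 4 gives (A1). Conditions (A2) and (A3) are immediate.

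Make the classes equally likely. There are at most $m^V$ possible samples, and each has probability at most $(2/m)^V$ in any class. Every classifier is therefore correct with probability at most $m^V(2/m)^V/K=2^V/K$. □

**Proof of Theorem 4.** Put $n=m/2$, $w=V/\log K\ge20$ and $h=t_*/8=\log K/(8\log w)$.

*A code.* Choose a uniformly random binary matrix with $\log_2K$ rows and $V$ columns. By Hoeffding's inequality, some nontrivial combination of its rows has weight below $V/4$ with probability at most $Ke^{-V/8}<1/2$.

Each nonempty set of columns sums to zero with probability $1/K$. The number of nonempty sets of size at most $h$ is at most
$$(eV/h)^h-1=(8ew\log w)^h-1\le w^{3h}-1=K^{3/8}-1<K/2.$$
So some matrix has neither a low-weight row combination nor such a zero-sum set. Write its row space multiplicatively as $\mathcal C\subseteq\{\pm1\}^V$. It has $K$ words, any two of which differ in at least $V/4$ places. Moreover,
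$$\chi_T:=\frac1K\sum_{c\in\mathcal C}\prod_{v\in T}c_v=0\qquad\text{whenever }1\le|T|\le h.$$

*The models.* Index the coordinates by $[n]\times\{\pm1\}$. Every view is a basis vector $x^v=e_{(a_v,z_v)}$. In the one-class model, the views are independent and uniform, and the subspaces are $\mathbb R^m$.

Each $\omega\in\{\pm1\}^{V\times n}$ defines a model whose equally likely classes are the words $c\in\mathcal C$. Independently for each view, draw $a_v$ uniformly, set $z_v=c_v\omega_{v,a_v}$, and flip this sign with probability $\varepsilon$. Let
$$\mathcal S_c^v=\operatorname{span}\{e_{(a,\,c_v\omega_{v,a})}:a\in[n]\}.$$
When $c_v\ne c_v'$, Lemma 4 with $j=n$ gives $\delta^v(c,c')\ge1/4$. Thus (A1) holds with $\delta=1/16$. The left side of (A2) equals $\varepsilon$.

*One query.* Expand a query as $f(a,z)=\sum_{T\subseteq[V]}f_T(a)\prod_{v\in T}z_v$. By Parseval's identity, $\sum_T\mathbb E_af_T^2\le1$. The expectation of $f$ under model $\omega$, minus its expectation under the one-class model, is
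$$J(\omega)=\sum_{|T|>h}\chi_T(1-2\varepsilon)^{|T|}\,n^{-|T|}\sum_{a_T\in[n]^T}\mathbb E[f_T\mid a_T]\prod_{v\in T}\omega_{v,a_v}.$$
Distinct pairs $(T,a_T)$ give distinct monomials in $\omega$.

Take $\omega$ uniformly at random. The hypercontractive inequality [O'Donnell, 2014] states that $\|J\|_q^2\le\sum_S(q-1)^{|S|}\hat J(S)^2$ for $q\ge2$, where the $\hat J(S)$ are the monomial coefficients. With $q=\sqrt n$, this and Jensen's inequality give
$$\|J\|_q^2\le\sum_{|T|>h}(q/n)^{|T|}\,\mathbb E_af_T^2\le n^{-h/2}.$$
By Markov's inequality, $|J(\omega)|>2n^{-h/4}$ with probability at most $2^{-\sqrt n}$. The threshold $2n^{-h/4}$ is the tolerance in the theorem.

*Adaptive queries.* Let the oracle return the one-class expectation whenever that answer is allowed. Fix the algorithm's random choices, and consider the queries that it makes in the one-class model. If there are fewer than $2^{\sqrt n}/3$, then with probability greater than $2/3$ over $\omega$ it receives identical answers in model $\omega$. Averaging over its random choices, the probabilities of any given output in the two cases differ by less than $1/3$. It cannot therefore succeed with probability $2/3$ on every model. □

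## References

[Anandkumar *et al.*, 2012] A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

[Bakshi and Kothari, 2021] A. Bakshi and P. K. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. In *SODA*, 2021.

[Balcan and Blum, 2010] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 57(3), 2010.

[Bhaskara *et al.*, 2019] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. In *FOCS*, 2019.

[Diakonikolas *et al.*, 2022] I. Diakonikolas, D. M. Kane, S. Karmalkar, A. Pensia, and T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. In *NeurIPS*, 2022.

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11), 2013.

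[Feldman *et al.*, 2018] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47(4), 2018.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4), 2002.

[Gordon *et al.*, 2023] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hardt and Moitra, 2013] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[Haussler, 1992] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inf. Comput.*, 100(1), 1992.

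[Hopkins and Li, 2018] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *STOC*, 2018.

[Janson, 2004] S. Janson. Large deviations for sums of partly dependent random variables. *Random Struct. Algorithms*, 24(3), 2004.

[Jia and Vijayaraghavan, 2026] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[Kent and Tyler, 1991] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 19(4), 1991.

[Kothari *et al.*, 2018] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

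[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40(4), 2012.

[Song *et al.*, 2014] L. Song, A. Anandkumar, B. Dai, and B. Xie. Nonparametric estimation of multi-view latent variable models. In *ICML*, 2014.

[Sun *et al.*, 2014] Y. Sun, P. Babu, and D. P. Palomar. Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. *IEEE Trans. Signal Process.*, 62(19), 2014.

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, 2024.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: Regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, 2025.

[You and Vidal, 2015] C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. In *ICML*, 2015.
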